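# A Fifth-Root Threshold for Convergence of Tabular Fixed-Target Double DQN

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fixed-target DQN require enough inner-loop progress between target refreshes. For Double DQN we find a sharp *upper* limit on the progress that is always safe. We study tabular Double DQN with expected squared-loss updates, a constant step size, and a fixed replay distribution of full support. Let $p$ be the largest fraction of the distance to a fixed label that a table entry covers in one target period. If $p\le c(1-\gamma)^{1/5}$, with $c$ an absolute constant, the iterates converge to $Q^\star$ in every finite MDP. For each fixed period $K\ge3$, the exponent $1/5$ is sharp as $\gamma\to1$. With progress larger by a factor depending on $K$, there is an MDP in which the iterates, started from zero, approach a cycle whose greedy policy is always suboptimal. The cause is uneven replay: under exactly uniform replay, every $p\le1/2$ is safe at every discount factor.

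## 1 Introduction

DQN [7] alternates between freezing a target network and fitting an online network to the resulting labels. Liu et al. [6] quantify how accurate this fit should be. If each inner loop reduces the excess surrogate loss by a factor $\alpha$ below an explicit threshold, the outer loop contracts in $\ell_\infty$, up to an error floor.

Their theorem concerns max-backup labels, whereas their Atari experiments use Double DQN [11]. There the online network selects the next action and the frozen network evaluates it, so the labels keep moving inside a target period. If the online network barely moves, the two networks nearly agree. Treating their disagreement as a generic Bellman error requires the progress per period to be of order $1-\gamma$. We ask how much progress is actually safe, and answer the question for expected tabular updates with fixed replay.

Our contributions are: (i) convergence in every finite MDP whenever the progress is at most $c(1-\gamma)^{1/5}$, for every target period and every replay distribution of full support; (ii) a matching counterexample for each fixed period $K\ge3$ and $\gamma$ near one, with only two replay probabilities in any prescribed ratio; and (iii) a guarantee independent of the discount under uniform replay.

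## 2 Background

### 2.1 Notation and Definitions

For a sequence $y$, write $\Delta y(t)=y(t+1)-y(t)$ and $y^+=\max(y,0)$. For $q\in(0,1)$, define the geometric filter on two-sided sequences by

$$(F_qy)(t)=\sum_{j\ge1}q(1-q)^{j-1}y(t-j).$$

It satisfies

$$\Delta F_q=q(I-F_q),\qquad F_q^{-1}=I+\Delta/q. \tag{1}$$

### 2.2 Reinforcement Learning

Consider a finite MDP with rewards $r$, transition kernel $P$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. We index state-action pairs by $i=(s,a)$ and write $P_iV=\sum_{s'}P(s'\mid i)V_{s'}$. The Bellman optimality operator is $T$, and its fixed point is $Q^\star$.

### 2.3 Fixed-Target Double DQN

Fix a replay distribution $w$ of full support, a period $K$, and a step size $\eta$ with $\rho_i:=\eta w(i)\in(0,1]$. Let $Q(t,k)$ be the online table after $k$ inner steps of period $t$. The target table is $m(t)=Q(t,0)$.

A gradient step on the replay-weighted squared loss, with the Double DQN label held fixed, is

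$$Q_i(t,k+1)=(1-\rho_i)Q_i(t,k)+\rho_i\big(r_i+\gamma P_iU(t,k)\big), \tag{2}$$

where

$$U_s(t,k)=m_{s,a}(t)\quad\text{for some }a\in\arg\max_{a'}Q_{s,a'}(t,k).$$

After $K$ steps the target is refreshed: $Q(t+1,0)=Q(t,K)$.

## 3 Main Contribution

### 3.1 The Critical Inner-Loop Progress

**Definition 3.1 (Progress).** The progress of pair $i$ is $p_i=1-(1-\rho_i)^K$, and $p=\max_ip_i$. The *critical progress* $p^\star(\gamma,K)$ is the supremum of the $\bar p\in[0,1]$ such that (2) converges to $Q^\star$ for every finite MDP with discount $\gamma$, every $(w,\eta)$ with $p\le\bar p$, every initialization and every tie-breaking rule.

With max-backup labels, one period multiplies the squared residual of pair $i$ by $(1-p_i)^2$. Small $\alpha$ in [6] thus corresponds to progress near one. The tabular max-backup iteration converges at every level of progress, since its period map contracts by the factor $1-(1-\gamma)\min_ip_i$.

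**Theorem 3.2 (Convergence).** *There is an absolute constant $c>0$ such that, for every finite MDP and every $K\ge1$, the iteration (2) converges to $Q^\star$ whenever*

$$p\le c(1-\gamma)^{1/5}.$$

*This holds for every initialization and tie-breaking rule. It remains true if the updates carry additive errors that tend to zero.*

**Theorem 3.3 (Cycling).** *Fix $K\ge3$ and $\nu\in(0,1)$. There are $c',\rho_0>0$, depending only on $K$ and $\nu$, with the following property. If $0<\rho\le\rho_0$ and $1-\gamma<c'\rho^5$, there is a finite MDP with discount $\gamma$, and a choice of $(w,\eta)$ with all $\rho_i\in\{\rho,\nu\rho\}$, such that from every initial table in a neighborhood of zero:*

1. *the iterates (2) approach a nonconstant periodic orbit;*
2. *at one state, the greedy action is strictly suboptimal at all sufficiently late steps.*

**Corollary 3.4 (Sharp threshold).** *For every $K\ge3$ there is a constant $C_K$ such that, for all $\gamma\in(0,1)$,*

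$$c(1-\gamma)^{1/5}\le p^\star(\gamma,K)\le C_K(1-\gamma)^{1/5}.$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound take $\nu=1/2$ and $\rho=(2(1-\gamma)/c')^{1/5}$. If $\rho\le\rho_0$, Theorem 3.3 gives $p^\star\le K\rho$. Otherwise $p^\star\le1<\rho/\rho_0$. ∎

The ratio $\nu$ may be arbitrarily close to one, but it cannot equal one.

**Proposition 3.5 (Uniform replay).** *Suppose $K\ge2$, all $\rho_i$ equal $\rho$, and $\rho\le(1-\rho)^{K-1}$. Then (2) converges to $Q^\star$ for every finite MDP, discount and initialization. The condition holds in particular when $p\le1/2$.*

The proofs are in Appendices A, B and C.

### 3.2 Inner Loop Analysis

We outline where the exponent comes from. Put $V_s(t)=\max_am_{s,a}(t)$. Double DQN differs from DQN through the *selection loss* $V_s(t)-U_s(t,k)\ge0$. Suppose an error of size $E$ persists forever. Appendix A establishes three scales.

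| Quantity | Bound |
|---|---|
| Movement of an entry during one period | $O(Ep^3)$ |
| Selection loss, averaged over about $1/p$ periods | $O(Ep^4)$ |
| Net loss where the smoothed error is largest | $O(Ep^5)$ |

The first two bounds are proved together. Selection losses nearly telescope in time, and repeated backups smooth the trajectory. The third uses an approximate convexity in time: an action that rises enough to be selected keeps rising, and repays the loss later. Discounting removes $(1-\gamma)E$ of the error per backup, so persistence requires $p^5\gtrsim1-\gamma$.

Appendix B attains all three scales with a periodic wave whose slopes have order $p^3$. Two actions with different replay probabilities cross each other within a period, creating selection losses of order $p^4$. These losses preserve the shape of the wave. They also produce bumps of order $p^5$ in predecessor entries, and the bumps deepen the troughs of the wave.

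## 4 Related Works

The closest starting point is Liu et al. [6], who relate inner-loop progress to contraction for max-backup labels and examine Double DQN empirically. Other analyses of target periods concern Q-learning labels in tabular [5, 12] and linear [4] models.

Double Q-learning [10] converges in the tabular setting and has finite-time guarantees [14]. It trains two tables against each other, whereas Double DQN uses a delayed copy of one table. Nagarajan et al. [8] discuss this distinction.

Ren et al. [9] obtain suboptimal approximate fixed points for double estimators under persistent approximation noise. Williams and Baird [13] obtain cycles for incremental policy iteration by choosing the order of updates. Theorem 3.3 has no noise, and all entries are updated at every step.

The first-order smoothing estimate below is related to the asymptotic regularity of averaged iterations [1, 2]. The second-order estimate uses the determinantal kernels of Karlin and McGregor [3].

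## 5 Conclusion and Limitations

For each fixed period $K\ge3$, the progress that is always safe for (2) has order $(1-\gamma)^{1/5}$. Inner-loop guarantees for Double DQN must therefore account for how unevenly the entries move.

The results concern tables, expected updates and fixed replay. They do not cover neural networks or nonvanishing minibatch noise. The constants are not optimized, and Theorem 3.2 gives no rate. The counterexample is a large worst-case MDP. We do not determine the best dependence of $C_K$ on $K$, or the sharp exponent for $K=2$.

## References

[1] J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, 1996.

[2] R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 2014.

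[3] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 1959.

[4] D. Lee. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645, 2026.

[5] D. Lee and N. He. Periodic Q-learning. *L4DC*, 2020.

[6] Z. Liu, N. Okolo, R. D'Orazio, D. Vucetic, I. Mitliagkas and G. Gidel. A surrogate perspective on convergence of fixed-target DQN. *NeurIPS*, 2026.

[7] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[8] P. Nagarajan, M. White and M. C. Machado. Deep double Q-learning. arXiv:2507.00275, 2025.

[9] Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen and C. Zhang. On the estimation bias in double Q-learning. *NeurIPS*, 2021.

[10] H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

[11] H. van Hasselt, A. Guez and D. Silver. Deep reinforcement learning with double Q-learning. *AAAI*, 2016.

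[12] S. Weissmann, T. Aach, B. Wille, S. Kassing and L. Döring. The role of target update frequencies in Q-learning. arXiv:2602.03911, 2026.

[13] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.

[14] H. Xiong, L. Zhao, Y. Liang and W. Zhang. Finite-time analysis for double Q-learning. *NeurIPS*, 2020.

## A Proof of Theorem 3.2

Here $C$ denotes absolute constants. By shrinking $c$, we may assume that $p$ is below any required absolute constant.

**Basic setup.** The iterates are bounded, because a sufficiently large $\ell_\infty$ ball is invariant, even with bounded additive errors.

Suppose they do not converge to $Q^\star$. Translate time along a subsequence that stays away from $Q^\star$. By a diagonal argument, we may assume that the translated tables converge and the selected actions stabilize at each $(t,k)$. The limit is a bounded, error-free solution of (2) for all $t\in\mathbb Z$, different from $Q^\star$. It suffices to rule out such solutions.

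Any bounded two-sided solution satisfies

$$m_i=r_i+\gamma P_iF_i\bar U^{(i)},\qquad F_i:=F_{p_i}, \tag{3}$$

where $\bar U^{(i)}(t)$ averages $U(t,k)$ with weights $\rho_i(1-\rho_i)^{K-1-k}/p_i$. Since $U\le V$, we get $\sup(m-Q^\star)\le\gamma\sup(m-Q^\star)$. Hence

$$m\le Q^\star. \tag{4}$$

Subtract $V^\star(s)$ from the entries at each state $s$, and replace $r_{s,a}$ by $Q^\star(s,a)-V^\star(s)$. This preserves (2). Now $Q^\star=r$, and each state has an action with reward zero. Define

$$E=\sup_{i,t}(r_i-m_i(t)),\qquad d=\sup_{i,t,\,0\le k\le K}|Q_i(t,k)-m_i(t)|,$$

$$\ell_s(t)=V_s(t)-\min_{k<K}U_s(t,k).$$

Then $|\Delta m_i|\le d$, $|\Delta V_s|\le d$ and $0\le\ell_s\le2d$. We will show that $E=0$.

### Step 1: The selection loss telescopes

Define $(\mathcal Bm)_i=r_i+\gamma P_iF_iV$, where $V$ is the statewise maximum of $m$.

**Lemma A.1.** *We have $|\Delta^2m_i|\le12pd$, $d\le\sup|\Delta m_i|+12pd$, and*

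$$\ell_s(t)\le\Delta V_s(t+1)+\Delta V_s(t)-2\Delta V_s(t-1)+84pd. \tag{5}$$

*Consequently $m=\mathcal Bm-e$, with $0\le e\le\varepsilon:=90pd$.*

*Proof.* Over two consecutive periods, an entry and its label each vary by at most $3d$. Any two of its $2K$ increments therefore differ by at most $6\rho_id$. Since $K\rho_i\le-\log(1-p)\le2p$,

$$\Big|Q_i(t,k)-m_i(t)-\tfrac kK\Delta m_i(t)\Big|\le12\tfrac kKpd,\qquad|\Delta^2m_i|\le12pd. \tag{6}$$

This proves the first two claims.

Fix a state. Let $a_0$ be greedy for $m(t)$. Let $a$ be a selected action with loss $\ell=\ell(t)$, taking $a=a_0$ if $\ell=0$. By (6),

$$\Delta m_a(t)\ge\Delta m_{a_0}(t)+\ell-24pd\ge\Delta V(t-1)+\ell-36pd.$$

The second inequality uses $\Delta m_{a_0}(t-1)\ge\Delta V(t-1)$. Therefore

$$V(t+2)\ge m_a(t)+2\Delta m_a(t)-12pd\ge V(t)+2\Delta V(t-1)+\ell-84pd,$$

which is (5).

The three difference terms in (5) equal $\Delta Y(t)$, where $Y(t)=\Delta V(t)+2\Delta V(t-1)$ and $|Y|\le3d$. By (1), $F_i\Delta Y\le6pd$. Thus $F_i\ell\le90pd$, and (3) gives the last claim. ∎

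### Step 2: Smoothing in time

**Lemma A.2.** *We have $d\le CEp^3$ and $\varepsilon\le CEp^4$. For every $j\ge0$,*

$$\Delta V_s(t)-\Delta V_s(t-j)\ge-CEp^4(1+pj). \tag{7}$$

*Proof.* Write $F=F_p$. By (1),

$$F_i=FR_i,\qquad R_i=\frac{p_i}pI+\Big(1-\frac{p_i}p\Big)F_i. \tag{8}$$

Each $R_i$ is an average of time shifts.

For an increasing pair $x$ of integers, put $\Phi_x[f]=|f(x_2)-f(x_1)|$ and $N(x)=1$. For an increasing triple, put $N(x)=x_3-x_1$ and

$$\Phi_x[f]=(x_3-x_1)f(x_2)-(x_3-x_2)f(x_1)-(x_2-x_1)f(x_3).$$

In both cases $\Phi_x$ is sublinear, ignores constants, and satisfies

$$\Phi_x[\max_af_a]\le\max_a\Phi_x[f_a],\qquad\Phi_x[f]\le N(x)(\sup f-\inf f).$$

For triples, the first inequality follows by choosing the action that is maximal at $x_2$.

Let $\varphi_j$ be the convolution kernel of $F^j$. On increasing tuples of equal length, define $\mathcal K(x,y)=\det[\varphi_1(x_a-y_b)]_{a,b}$. Up to positive row and column factors, this matrix is $[\mathbf 1\{y_b<x_a\}]$, whose determinant is zero or one. Thus $\mathcal K\ge0$.

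The two functionals are $|\det[1,f]|$ and $-\det[1,t,f]$, evaluated at $x$. The filter $F$ fixes constants and sends $t$ to $t-1/p$. The Cauchy–Binet formula therefore gives

$$\Phi_x[Ff]\le\sum_y\mathcal K(x,y)\Phi_y[f],\qquad\mathcal K^j(x,y)=\det[\varphi_j(x_a-y_b)].$$

Let $\psi_m(x)$ be the supremum of $\Phi_{x'}[m_i]^+$ over all $i$ and all translates $x'$ of $x$. These properties and (8) imply

$$\psi_{\mathcal Bm}\le\mathcal K\psi_m,\qquad\psi_m\le\mathcal K\psi_m+\varepsilon N,\qquad\psi_m\le EN.$$

The first inequality holds for any bounded family of sequences. Iterating the second gives

$$\psi_m\le E\,\mathcal K^nN+\varepsilon\sum_{j<n}\mathcal K^jN. \tag{9}$$

To estimate these terms, put $\sigma=\sqrt j/p$. The negative binomial law $\varphi_j$ is unimodal, with mean $j/p$ and variance at most $\sigma^2$. Its mode is within $2/p$ of its mean, and Stirling's formula bounds its maximum by $C/\sigma$. Summation by parts on each side of the mode gives, for $l=0,1$,

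$$\sum_y|\Delta^l\varphi_j(y)|\,(\sigma+|y-j/p|)\le C\sigma^{1-l}. \tag{10}$$

For $j\ge2$, (10) also holds with $l=2$, because $\Delta^2\varphi_j=\Delta\varphi_{\lfloor j/2\rfloor}*\Delta\varphi_{\lceil j/2\rceil}$.

When $x$ consists of consecutive integers, row operations replace the rows of $\mathcal K^j(x,y)$ by $\varphi_j$, $\Delta\varphi_j$ and, for triples, $\Delta^2\varphi_j$. Expand the determinant and use $y_3-y_1\le\sum_b|y_b+j/p|$. By (10),

$$\mathcal K^jN(0,1)\le Cp/\sqrt j\quad(j\ge1),\qquad\mathcal K^jN(0,1,2)\le Cp^2/j\quad(j\ge2).$$

For pairs, (9) and Lemma A.1 now give

$$d\le CEp/\sqrt n+Cd(p+p^2\sqrt n).$$

Take $n=\lceil c_1p^{-4}\rceil$, with $c_1$ a small absolute constant. The last term is at most $d/2$, so $d\le CEp^3$ and $\varepsilon\le CEp^4$.

Finally, let $\tilde m=\mathcal B^2m$. Since $\mathcal B$ is nonexpansive, $|\tilde m-m|\le2\varepsilon$. Applying $\mathcal K^2$ to (9) for triples, with the same $n$, gives

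$$-\Delta^2\tilde m_i\le Cp^2\big(E/n+\varepsilon\log(n+1)\big)\le CEp^5.$$

The statewise maximum of $\tilde m$ obeys the same bound and is within $2\varepsilon$ of $V$. Summing its second differences proves (7). ∎

### Step 3: A rise persists

Let $f_i(k)=(1-(1-\rho_i)^k)/p_i\in[0,1]$. Define

$$u_i(t)=p_i\big(r_i+\gamma P_iV(t)-m_i(t)\big).$$

This is the increment that pair $i$ would make in period $t$ without selection losses.

**Lemma A.3.** *With $\kappa=C_0Ep^5$ for a large absolute constant $C_0$, we have $\Delta u_i\ge-\kappa$ and*

$$0\le f_i(k)u_i(t)-\big(Q_i(t,k)-m_i(t)\big)\le u_i(t+2)-u_i(t)+\kappa. \tag{11}$$

*Proof.* Put $A=\Delta V-F_i\Delta V$. The kernel of $F_i$ has mean $1/p_i$, so (7) gives $p_iA\ge-CEp^5$. By Lemma A.1,

$$\Delta u_i=p_i\gamma P_iA+p_i\Delta e_i,\qquad|p_i\Delta e_i|\le CEp^5.$$

This proves the first claim.

Unrolling (2) shows that the middle expression in (11) lies between $0$ and $p_i\gamma P_i\ell(t)$. The sequence $F_i\Delta V$ changes by at most $2pd$ per period, so (5) gives

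$$\ell(t)\le A(t+1)+A(t)-2A(t-1)+Cpd.$$

Apply $p_i\gamma P_i$ and use $p_iA(t-1)\ge-CEp^5$. The result is at most $\Delta u_i(t+1)+\Delta u_i(t)+CEp^5$. ∎

Define the forward averages $G_qy(t)=(1-q)\sum_{j\ge0}q^jy(t+j)$. Put $G=G_{0.95}$, $G'=G_{0.9}$ and $\underline Q_i(t)=\min_{0\le k\le K}Q_i(t,k)$. For nonnegative $y$ and $j\ge0$,

$$G_qy(t+j)\le q^{-j}G_qy(t). \tag{12}$$

**Lemma A.4.** *If $\sigma:=u_i(t)\ge0$, then for every integer $L\ge1$,*

$$G'\underline Q_i(t)\ge m_i(t)+6\sigma-C\kappa, \tag{13}$$

$$Gm_i(t+L)\ge Gm_i(t)+L\sigma/2-CL^2\kappa. \tag{14}$$

*Proof.* For $j\ge0$ put $\tilde u_j=u_i(t+j)+j\kappa\ge\sigma$. By (11),

$$\Delta m_i(t+j)\ge2\tilde u_j-\tilde u_{j+2}-j\kappa,$$

$$\underline Q_i(t+j)-m_i(t+j)\ge\tilde u_j-\tilde u_{j+2}-j\kappa.$$

Use (12) and the identity $G_qm-m=\frac q{1-q}G_q\Delta m$. For $q=0.9$ they give

$$G'\underline Q_i(t)-m_i(t)\ge\big[9(2-q^{-2})+1-q^{-2}\big](G'\tilde u)_0-C\kappa.$$

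The bracket exceeds $6$, which proves (13). For $q=0.95$, (12) gives $\Delta Gm_i(t+j)\ge\sigma/2-C(j+1)\kappa$. Summing over $j<L$ proves (14). ∎

### Step 4: A minimum principle

Let $\hat E=\sup_{i,t}G(r_i-m_i)(t)$. Then $\hat E\ge E-19d\ge E/2$. Put $H=FG$ and $\underline U_s(t)=\min_{k<K}U_s(t,k)$.

**Lemma A.5.** *At every state, $H\underline U+\hat E\ge-C\kappa$.*

*Proof.* Fix a state and an action $b$ there with reward zero. Define

$$z=Gm_b+\hat E\ge0,\qquad Z=Fz\ge0,\qquad o(t)=\max_{0\le k\le K}|Q_b(t,k)-m_b(t)|.$$

*Movement of $b$.* By (1), $\Delta Z\ge-pZ$ and

$$|\Delta^3Z|=|p(I-F)G\Delta^2m_b|\le C\kappa.$$

Taking a third difference with spacing $j$ yields

$$Z(t+j)\le3Z(t)-3Z(t-j)+Z(t-2j)+Cj^3\kappa\le\big(3+(1-p)^{-2j}\big)Z(t)+Cj^3\kappa.$$

Fix $L=1000$. For small $p$, it follows that $GZ(t+L)\le5Z(t)+C\kappa$.

By (14) and $z\ge0$, we have $u_b^+(t)\le2z(t+L)/L+C\kappa$. Hence $Hu_b^+\le10Z/L+C\kappa$. Also $u_b\ge\Delta m_b$, so $Hu_b\ge\Delta Z\ge-pZ$. Since $|u_b|=2u_b^+-u_b$,

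$$H|u_b|\le(20/L+p)Z+C\kappa.$$

By (11), $o(t)\le2|u_b(t)|+|u_b(t+2)|+\kappa$. With (12), for small $p$ this gives

$$Ho\le4H|u_b|+\kappa\le Z/9+C\kappa. \tag{15}$$

*The competing actions.* Put $W=\max_a\underline Q_a$ and $S=W-\underline Q_b\ge0$. Let $g(t)$ be the largest value of $u_a^+(t)$ among actions selected during period $t$. By (11), an action $a$ selected at step $k$ satisfies $W(t)\le Q_a(t,k)\le m_a(t)+g(t)$. Thus

$$\underline U\ge W-g\ge m_b-o+S-g. \tag{16}$$

If $g(t)>0$, apply (13) to the action attaining it. This gives $G'W(t)\ge W(t)+5g(t)-C\kappa$. At all times, therefore,

$$5g\le G'S+|G'\underline Q_b-\underline Q_b|+C\kappa.$$

The absolute value is at most $2\sum_{j\ge0}0.9^jo(t+j)$. By (12),

$$5Hg\le1.9\,HS+38\,Ho+C\kappa.$$

Applying $H$ to (16) now gives $H\underline U+\hat E\ge Z-9Ho-C\kappa$. The claim follows from (15). ∎

### Step 5: Conclusion

By (3), (8) and Lemma A.5,

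$$G(r_i-m_i)=-\gamma P_iR_iH\bar U^{(i)}\le\gamma\hat E+C\kappa.$$

Taking the supremum gives $(1-\gamma)E/2\le CEp^5$. If $p\le c(1-\gamma)^{1/5}$ and $c$ is small enough, then $E=0$. Lemma A.2 gives $d=0$, so the solution is identically $Q^\star$. ∎

## B Proof of Theorem 3.3

We build an undiscounted circuit of depth four that amplifies certain periodic signals by $1+\Omega(\rho^5)$. We then feed its outputs back to its inputs. In this appendix, implicit constants depend only on $K$ and $\nu$, and $\rho$ is sufficiently small.

**Basic setup.** There are two action types, with steps $\rho_1=\rho$ and $\rho_2=\nu\rho$. Define $p_j$, $F_j$ and $f_j(k)$ for type $j$ as in Appendix A. Fix a large multiple $N$ of four.

A *drive* is an array $y(t,k)$ with $t\in\mathbb Z/N\mathbb Z$ and $0\le k<K$. A *signal* is a drive independent of $k$. An action of type $j$ *fed by* $y$ is the unique periodic solution of

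$$Q(t,k+1)=(1-\rho_j)Q(t,k)+\rho_jy(t,k),\qquad Q(t+1,0)=Q(t,K).$$

If $y$ is a signal, the boundary values are $m=F_jy$, and $Q(t,k)=m(t)+f_j(k)\Delta m(t)$. For type 1 and any drive, $m=F_1\bar y$, where

$$\bar y(t)=\sum_k\omega_ky(t,k),\qquad\omega_k=\rho(1-\rho)^{K-1-k}/p_1.$$

The weights $\omega_k$ are increasing in $k$ and equal $1/K+O(\rho)$.

A *gate* is a finite set of actions. Its output is the drive $U(t,k)=m_a(t)$, where $a$ maximizes $Q_a(t,k)$. The gate is *strict* if the maximizer is always unique.

Given some *seed* signals, let $\mathcal D_0$ be the smallest convex set that contains zero and the seeds and is closed under time shifts and addition of constants. Let $\mathcal D_{n+1}$ be the smallest such set containing $\mathcal D_n$ and the outputs of strict gates fed from $\mathcal D_n$.

If a gate is fed from the closure $\overline{\mathcal D}_n$, its output lies in $\overline{\mathcal D}_{n+1}$ for some choice of maximizers. To see this, approximate the drives, add small generic constants to remove ties, and pass to a subsequence with a fixed selection pattern.

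### Step 1: The seeds

Let $\tau$ be the triangle wave with $\tau(t)=t$ for $|t|\le N/4$ and $\tau(t+N/2)=-\tau(t)$. Set

$$v(t)=\tanh(\lambda\tau(t)),\qquad\lambda=c_1\rho^3,$$

where $c_1\le1$ is chosen in Step 4. The seeds are

$$x=F_1^{-1}F_2^{-1}v\qquad\text{and}\qquad\pm a_*e_0.$$

Here $e_0$ is the unit impulse at time zero. The number $a_*>0$ is also chosen in Step 4, independently of $N$.

Write $\approx$ for equality up to a uniform error $o(1/N)$, as $N\to\infty$ with $\rho$ fixed. Call a time *regular* if it is farther than $2/\lambda$ from both corners $\pm N/4$. At regular times, for $|j|\le1/\lambda$ and $l=0,1,2$,

$$|\Delta v(t)|\asymp\lambda(1-|v(t)|),\qquad|\Delta^{l+1}v(t+j)|\le C\lambda^l|\Delta v(t)|. \tag{17}$$

Within any fixed distance of a corner, $v$ is exponentially close in $N$ to $1$ or $-1$.

The set $\mathcal D_1$ contains $F_2x=F_1^{-1}v$ and $F_1x=F_2^{-1}v$. An action of either type fed from $\mathcal D_1$ can therefore have any average of shifts of $v$ as its boundary values. All such averages lie in $\mathcal D_2$. So do their negatives, since $v(t+N/2)=-v(t)$.

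### Step 2: Using the unequal steps

**Lemma B.1.** *There are $c_0>0$, independent of $c_1$ and $\rho$, and numbers $b_0\in[0,1]$ and $\beta_0\asymp\rho$, such that $\overline{\mathcal D}_2$ contains:*

*(a) for each signal $\xi$ with $|\xi|\le c_0\rho$, a drive with $\bar y\approx v+b_0\Delta v+\xi|\Delta v|$;*

*(b) a drive with $y(t,k)\approx\beta_0|\Delta v(t)|(\mathbf 1\{k=0\}-\omega_0)$.*

*Proof.* Put $h=f_1-f_2$ and $a_j=-\log(1-\rho_j)$. Taylor expansion gives

$$h(k)=\frac{k(K-k)}{2K}\Big[(a_1-a_2)+(a_1^2-a_2^2)\frac{K-2k}6\Big]+O(\rho^3).$$

Thus $\beta:=h(K-1)\asymp\rho$, and $h(k)-\beta=\Omega(\rho^2)$ is positive for $1\le k\le K-2$.

Form a gate with one action of each type and boundary values

$$m_1=(1+f_2(K-1)\Delta)v,\qquad m_2=(1+f_1(K-1)\Delta)v.$$

Then $m_2-m_1=\beta\Delta v$, and

$$Q_1(t,k)-Q_2(t,k)=(h(k)-\beta)\Delta v(t)+O(|\Delta^2v(t)|).$$

At regular times, (17) shows that step $0$ selects the larger boundary value and steps $1,\dots,K-2$ select the smaller one.

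At step $K-1$ there is an exact tie at every time, because the two first-order operators commute. We can break these ties in any pattern. Multiply both drives by $1-\epsilon$ and add $\epsilon z$ to the first, where $\|z\|_1\le a_*$, so that $z\in\mathcal D_0$. The difference at step $K-1$ becomes $\epsilon(1+f_1(K-1)\Delta)F_1z$. This operator is invertible because $f_1(K-1)>1/2$, so $z$ can prescribe every sign.

Let $\epsilon\to0$ and average over sign patterns. For some fixed $b\in[0,1]$, we obtain outputs in $\overline{\mathcal D}_2$ of the form

$$U(t,k)\approx v+b\Delta v+\tfrac\beta2\,\sigma(t,k)|\Delta v|. \tag{18}$$

Here $\sigma(t,0)=1$, $\sigma(t,k)=-1$ for $1\le k\le K-2$, and $\sigma(t,K-1)\in[-1,1]$ is arbitrary. Near the corners, (18) holds whichever action is selected.

A second gate has two type-1 actions with boundary values $v(t)$ and $v(t+1)$. Its output is

$$U(t,k)\approx v+\tfrac12\Delta v+\tfrac12|\Delta v|. \tag{19}$$

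For (a), note that $\omega_0-\sum_{k=1}^{K-2}\omega_k<0$. Mixing (19) into (18) with a suitable weight $O(\rho)$ cancels the contribution of these steps to the mean coefficient of $|\Delta v|$. The remaining coefficient is $\sigma(t,K-1)$ times a number of order $\rho$.

For (b), take $\sigma(t,K-1)=-1$ and mix in (19) to cancel the whole mean coefficient. Then average with the negative of the part that is linear in $v$. ∎

A type-1 action fed by the drive in (b) satisfies

$$Q(t,k)\approx B_k|\Delta v(t)|, \tag{20}$$

where $B_0=0$ and, for $1\le k<K$,

$$B_k=\beta_0\rho\big[(1-\rho)^{k-1}-(1-\rho)^{K-1}f_1(k)\big]\asymp\rho^2.$$

This action rises within each period and returns to zero at the refresh.

### Step 3: Deepening the trough

Let $\mathcal L=\{t:\max(v(t),v(t+1))\le-3/4\}$.

**Lemma B.2.** *For some $\delta\asymp\rho^2\lambda$, independent of $N$, the set $\overline{\mathcal D}_3$ contains a drive with $\bar y\approx v-D$. Here $D=6\delta$ on $\mathcal L$, $D=0$ where $v\ge0$, and $|D|\le C\rho^2\lambda$ everywhere.*

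*Proof.* Fix $t_0\in\mathcal L$. We first construct a signal below $v$ that touches it at $t_0$ and $t_0+1$.

Put $n=\min(\tau(t_0),\tau(t_0+1))$ and $\alpha=\tanh(\lambda n)\le-3/4$. Shifting $\tau$ by $|n|$ steps in the appropriate direction gives a wave $\tau'\le\tau-n$, with equality at these two times. Moreover,

$$v=M\big(\tanh(\lambda(\tau-n))\big),\qquad M(y)=\frac{\alpha+y}{1+\alpha y}.$$

The function $M$ is increasing and convex on $[-1,1]$. Its secant through $0$ and $\tanh\lambda$ has slope

$$\mu=\frac{1-\alpha^2}{1+\alpha\tanh\lambda}\in[0,1/2].$$

No integer $j$ has $\tanh(\lambda j)$ strictly between $0$ and $\tanh\lambda$. Hence $v_{t_0}:=\alpha+\mu\tanh(\lambda\tau')$ satisfies $v_{t_0}\le v$, with equality at $t_0$ and $t_0+1$. Also $v_{t_0}\le-1/4$.

Set $g=\frac14\tanh\lambda\cdot\min_{1\le k<K}B_k$. Form a gate of type-1 actions with one main action, of boundary values $v$, and one competitor for each $t_0\in\mathcal L$. Feed that competitor by $F_1^{-1}v_{t_0}-g$ plus half of the drive in Lemma B.1(b), shifted to $t_0$. This drive lies in $\overline{\mathcal D}_2$ because $\mu\le1/2$.

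Write $\Gamma=v-v_{t_0}\ge0$. By (20), the competitor's advantage over the main action at $(t,k)$ is, up to $o(1/N)$,

$$-g-(1-f_1(k))\Gamma(t)-f_1(k)\Gamma(t+1)+\tfrac12B_k|\Delta v(t-t_0)|.$$

The maximum of $|\Delta v|$ is $\tanh\lambda$, attained at zero. Also $1-f_1(k)=\Omega(1)$ for $k<K$. For large $N$ we conclude:

- At $k=0$, the main action is selected.
- For $t\in\mathcal L$ and $k\ge1$, competitor $t$ attains the largest possible value of the displayed expression, and this value is positive. Any selected competitor thus has $\Gamma(t)\approx0$, and the output is $\approx v-g$.
- At any time, a selected competitor has $\Gamma(t)\le C\rho^2\lambda$. In particular, none is selected when $v(t)\ge0$.

The lemma follows with $\delta=g(1-\omega_0)/6$. ∎

### Step 4: Exact amplification

Let $\mathcal R=\{F_1\bar y:y\in\mathcal D_3\}$. This is a convex subset of $\mathbb R^N$, invariant under shifts and addition of constants.

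**Lemma B.3.** *For suitable $c_1$ and $a_*$, and all large $N$, the set $\mathcal R$ contains $1+\delta/2$ times each seed.*

*Proof.* Write $2/p_1+1/p_2=n+\zeta$, with $n$ an integer and $0\le\zeta<1$. Put $v^\circ(t)=(F_1^{-1}x)(t-n)$. By (1),

$$F_1^{-1}x=(1+\Delta/p_1)^2(1+\Delta/p_2)v.$$

Since $n=O(1/\rho)$, (17) gives, at regular times,

$$v^\circ=v+\zeta\Delta v+O(\lambda/\rho^2)|\Delta v|.$$

Average three drives with equal weights. The first two come from Lemmas B.1(a) and B.2. The third is an average of two consecutive shifts of $v$, with mean shift $3\zeta-b_0$. At regular times the result has mean

$$\bar y\approx v^\circ+\tfrac13\xi|\Delta v|-\tfrac13D+O(\lambda/\rho^2)|\Delta v|,$$

where the last term does not depend on $\xi$.

We claim that, at regular times,

$$|\delta(v-1)+D/3|\le C\rho^2|\Delta v|.$$

On $\mathcal L$, and where $v\ge0$, the left side equals $\delta(1-|v|)$, and (17) applies. At the remaining times it is $O(\rho^2\lambda)$, while $|\Delta v|=\Omega(\lambda)$.

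We can therefore solve for $\xi$ at each regular time so that

$$\bar y\approx(1+\delta)v^\circ-\delta,\qquad|\xi|\le C(\lambda/\rho^2+\rho^2).$$

For small $c_1$ and $\rho$, this bound is at most $c_0\rho$, as required. Near the corners the same approximation holds with $\xi=0$. Hence $(1+\delta)x$ is at $\ell_1$ distance $o(1)$ from $\overline{\mathcal R}$.

Next, average the drive in Lemma B.1(a) with $-(v+b_0\Delta v)$. Its mean is $\approx\frac12\xi|\Delta v|$. The signal $F_1^{-1}e_0$ is supported on $\{-1,0\}$, where $|\Delta v|=\tanh\lambda$. For small $a_*$, independent of $N$, every shift of $\pm4a_*e_0$ is therefore at $\ell_1$ distance $o(1)$ from $\overline{\mathcal R}$.

Comparing support functions shows that, for large $N$, $\overline{\mathcal R}$ contains the $\ell_1$ ball of radius $3a_*$. A convex set in $\mathbb R^N$ has the same interior as its closure. Thus $\mathcal R$ contains $\pm(1+\delta/2)a_*e_0$.

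Finally, $(1+\delta/2)x$ is a convex combination, with fixed positive weights, of a point of $\overline{\mathcal R}$ and a point of $\ell_1$ norm $o(1)$. It too is an interior point. ∎

### Step 5: The MDP

Fix such an $N$ and put $\vartheta=(1+\delta/2)^{-1/4}$. Since $\delta\asymp\rho^5$, we may choose $c'$ so that $1-\gamma<c'\rho^5$ implies $\gamma>\vartheta$.

Lemma B.3 uses finitely many strict gates, of levels $1,2,3$. Create a state for every shift of these gates. Create a level-zero state for every shift of each seed, with one type-1 action associated with the drive from Lemma B.3. Add an absorbing state with reward zero.

Each action's drive has the form $r_0+\sum_{s'}\pi_{s'}U_{s'}$, where $\pi_{s'}\ge0$ and $\sum\pi_{s'}\le1$. Let $j$ be the level of the action's state, but use $j=4$ for seed actions. Give the action reward $\vartheta^jr_0$. Send it to a state $s'$ of level $j'<j$ with probability

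$$\pi_{s'}\vartheta^{j-j'}/\gamma.$$

These probabilities sum to at most $\vartheta/\gamma<1$. Send the remainder to the absorbing state.

Multiply the circuit's values at each level $j\in\{0,1,2,3\}$ by $\vartheta^j$. The result is a periodic solution of (2) with strict selections. The seed equations hold because $\vartheta^4(1+\delta/2)=1$.

Add one decision state with two actions. The first has reward zero, moves to each shifted copy of $x$ with probability $1/(2N)$, and otherwise terminates. The second pays $\gamma/6$ and terminates.

The mean of $x$ is zero, so the first action has value zero on the orbit, and the second is strictly greedy. But $\max x\ge2/3$ for large $N$. By (4), the first action has optimal value at least $\gamma/3$. The greedy action is therefore strictly suboptimal, and the orbit is nonconstant.

### Step 6: Reaching the orbit from zero

Choose $\epsilon>0$ smaller than half of every selection margin. Suppose a table at a refresh is within $\epsilon$ of the orbit, and later rewards are perturbed by at most $(1-\gamma)\epsilon$. By induction in (2), the selections agree with those of the orbit and the distance stays at most $\epsilon$. With these selections fixed, the period map contracts by $1-(1-\gamma)p_2$. The distance thus tends to zero if the perturbations do.

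From the zero table, the first period gives $m_i(1)=p_i\tilde r_i(0)$, where $\tilde r_i(t)$ denotes the reward in period $t$. So it suffices to simulate a reward that takes one prescribed value at $t=0$ and equals $r_i$ afterwards. The simulation error must be uniformly small and tend to zero.

Redirect part of each action's termination probability to its own finite chain of one-action states of type 1, ending in the absorbing state. From zero, a unit reward at the $j$th state of the chain contributes

$$\gamma^{j-1}\Pr(\mathrm{Bin}(t,p_1)\ge j)$$

to the target value at its head. By choosing the immediate reward and the chain rewards, we can realize any effective reward

$$\tilde r_i(t)=r_i+\sum_{j<J}c_j\Pr(\mathrm{Bin}(t,p_1)=j).$$

The sums here are uniformly dense among sequences tending to zero. Indeed, suppose a summable sequence $\phi$ annihilates all of them. Then every derivative of $\sum_t\phi(t)z^t$ vanishes at $z=1-p_1$, so $\phi=0$. Density follows from the Hahn–Banach theorem.

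Thus the required simulation is possible. Its limiting rewards are unchanged, and so are the optimal values of the original pairs. A sufficiently small change of the initial table preserves all the estimates.

Finally, give type 1 to every action whose type is unspecified, and set $\eta=\sum_i\rho_i$ and $w(i)=\rho_i/\eta$. ∎

## C Proof of Proposition 3.5

Fix one period and suppress $t$. Put $x=1-\rho$, $B=Tm-m$ and $b=\max B^+$. Let $\Gamma(s,a)=V_s-m_{s,a}$, and let $\ell_k(s)$ be its value at the action selected at step $k$. Define $L_0=0$ and $L_{k+1}=xL_k+\rho\ell_k$. Then

$$Q_k=m+(1-x^k)B-\gamma PL_k.$$

The quantity $y_k=(1-x^k)b-(Q_k-m)$ satisfies $y_k\ge0$ and $y_{k+1}\ge xy_k$.

Put $n_k(s)=\min_a(\Gamma+y_k)(s,a)$. The selected action attains this minimum. Hence $n_K\ge xn_{K-1}$ and, for $1\le k<K$,

$$n_k\ge\ell_k,\qquad n_k\ge xn_{k-1}+\rho\ell_k.$$

We claim that $L_{k+1}\le(1-x^k)n_k$ for $k<K$. This holds at $k=0$, since $\ell_0=0$. Inductively,

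$$L_{k+1}\le(1-x^{k-1})(xn_{k-1}+\rho\ell_k)+\rho x^{k-1}\ell_k\le(1-x^k)n_k.$$

The hypothesis says that $1-x^{K-1}\le x$. Therefore $L_K\le xn_{K-1}\le n_K$. Since $\max_aQ_K=V+pb-n_K$,

$$TQ_K-Q_K=(1-p)B+\gamma pb+\gamma P(L_K-n_K)\le\big(1-(1-\gamma)p\big)b.$$

Thus $b$ tends to zero across periods, and $Q^\star-m\le b/(1-\gamma)$.

In the other direction, $U\le V$ implies that $\max(m-Q^\star)^+$ contracts by $1-(1-\gamma)p$ per period. Hence $m\to Q^\star$.

For the inner iterates, $B\to0$ and $Q_K-m\to0$ give $y_K\to0$. Since $0\le y_k\le x^{k-K}y_K$, they converge as well.

Finally, $p\le1/2$ implies $\rho\le1/2\le x^K\le x^{K-1}$. ∎
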